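\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Fpm}{\{-1,+1\}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{^{\mathsf T}}
\DeclareMathOperator{\supp}{supp}

\title{A threshold for typical two-level designs to be foldovers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-level design is a foldover exactly when all its odd-order
$J$-characteristics vanish, and for $N$ runs one may have to check orders up to
about $\log_2N$. We show that for a typical design with many factors a single
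order suffices. Fix an odd $q\ge3$ and let $N$ be even. If
$n\ge C(N/\log N)^{1/(q-1)}$, then all but an exponentially small proportion of
the $N\times n$ sign matrices whose $J$-characteristics of order $q$ vanish are
foldovers. We also prove that almost all orthogonal arrays of strength three,
counted as matrices, are foldovers when $8\mid N$ and
$C(N/\log N)^{1/2}\le n\le c(N/\log N)^{2/3}$. Both thresholds are sharp up to
the constant $C$: for $4\log_2N\le n\le(N/\log_2N)^{1/(q-1)}$, with $q=3$ in the
second case, almost none of these designs is a foldover.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} two-level designs; $J$-characteristics; foldover
designs; even--odd designs; random orthogonal arrays; asymptotic enumeration.

\smallskip
\noindent\textbf{MSC 2020:} 05B15 (primary); 05A16, 60C05, 62K15 (secondary).

\section{Introduction}

Let $[n]=\{1,\dots,n\}$. In this paper a two-level design with $N$ runs and $n$
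factors is an $N\times n$ matrix with entries $\pm1$, whose rows are the
\emph{runs}. Its signed \emph{$J$-characteristics}~\cite{DengTang} are
\[
  j(s)=\sum_{\text{runs }x}\chi_s(x),\qquad
  \chi_s(x)=\prod_{b\in s}x_b,\qquad s\subseteq[n].
\]
The notation $J_q\equiv0$ means that $j(s)=0$ whenever $|s|=q$, and
\emph{strength $t$} means that this holds for $q=1,\dots,t$. A design is a
\emph{foldover} if its runs can be divided into \emph{mirror pairs} $\{x,-x\}$.
By Walsh--Hadamard inversion this is equivalent to $J_q\equiv0$ for all odd $q$.
We use $\log$ for the base-$2$ logarithm, write $N=2M$, and put
$(N-1)!!=1\cdot3\cdots(N-1)$.

Folding over is the standard way to obtain strength~$3$, but it leaves fewer than
$N/2$ degrees of freedom for two-factor interactions. For this reason Eendebak,
Schoen, Vazquez and Goos~\cite{ESVG} set out to enumerate the \emph{even--odd}
designs of strength~$3$, which are not foldovers. The known general results say
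when such exceptions are impossible. Eendebak~\cite{Eendebak} proved that if the
least odd order with a nonzero characteristic is $q$, then $N\ge2^{q-1}$, with
equality for a half-fraction. Butler~\cite{Butler} proved that a strength-$3$
design with $n\ge N/3$ is a foldover. For regular designs the exact condition is
$n>5N/16$~\cite{DT}. We ask instead when the exceptions are \emph{rare}. This
happens far earlier, at order $\sqrt{N/\log N}$ factors.

\paragraph{Main results.} Fix an odd $q\ge3$. There are constants $C,c>0$,
depending only on $q$, for which the following hold.

\begin{enumerate}[nosep]
\item (Theorem~\ref{thm:odd}) If $N$ is even and $n\ge C(N/\log N)^{1/(q-1)}$,
  then a uniformly random design with $J_q\equiv0$ is a foldover with
  probability at least $1-2^{-cn}$.
\item (Theorem~\ref{thm:oa}) If $8\mid N$ and
  $C(N/\log N)^{1/2}\le n\le c(N/\log N)^{2/3}$, then a uniformly random design
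  of strength~$3$ is a foldover with probability at least $1-2^{-cn}$.
\item (Theorem~\ref{thm:sharp}) If $N$ is large and
  $4\log N\le n\le(N/\log N)^{1/(q-1)}$, with $q=3$ in the second case, then both
  probabilities are at most $2^{-Nn/6}$.
\end{enumerate}

\medskip
The model for these statements is the theorem of Erd\H{o}s, Kleitman and
Rothschild~\cite{EKR} that almost all triangle-free graphs are bipartite, with its
sparse version~\cite{OPT}. The closest earlier result we know is due to Alon,
Balogh, Morris and Samotij~\cite{ABMS}. A regular design of strength~$3$ is a
sum-free set in an elementary abelian $2$-group, and their theorem says that
almost all of these are foldovers once $n\ge C\sqrt{N\log N}$, which is sharp up
to $C$. Their methods use the group, and regular designs are a vanishing
proportion of all designs. The threshold for all designs turns out to be lower
by a factor of order $\log N$. The Fourier-analytic counts of orthogonal
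arrays~\cite{KLP} and partial Hadamard matrices~\cite{dLL,Davis} need $N$ at least
of order $n^3$, so they do not reach our range.

As in~\cite{EKR,ABMS}, we first prove a stability theorem and then remove the
remaining defects. Orthogonality of the columns is brought in last.

\section{Preliminaries}

Write $H$ for entropy in bits and $e(t)=\exp(2\pi it)$. Integrals over powers of
$\T=\mathbb R/\Z$ use Haar probability measure, which is preserved by surjective
homomorphisms. For $0<\gamma\le\frac12$ let
$\omega(\gamma)=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)+3\gamma$. A random
vector in $\{-4,\dots,4\}^n$ with at most $\gamma n$ nonzero entries on average
has entropy at most $\omega(\gamma)n$. In particular, at most
$2^{\omega(\gamma)n}$ such vectors have at most $\gamma n$ nonzero entries. We use
four standard facts.

\begin{enumerate}[label=(F\arabic*),nosep]
\item (Pajor~\cite{Pajor}) A set $T\subseteq\Fpm^k$ \emph{shatters} at least $|T|$
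  sets of coordinates, that is, projects onto the full cube on them.
\item (Pinsker; Marton~\cite{Marton}) If $z\in\Fpm^S$ has $H(z)=|S|-\delta$, then
  $\sum_i(\E z_i)^2\le2\delta$, and $z$ can be coupled with a uniform
  $y\in\Fpm^S$ at expected Hamming distance at most $\sqrt{\delta|S|}$.
\item (Friedgut, Kalai and Naor~\cite{FKN}) Let $y\in\Fpm^S$ be uniform. If
  $g:\Fpm^S\to\Fpm$ and a linear form $\ell$ satisfy $\E(g(y)-\ell(y))^2\le\delta$,
  then $\Prb(g(y)\ne\sigma y_i)=O(\delta)$ for some $i\in S$ and some sign $\sigma$.
\item (Pr\'ekopa--Leindler; Brascamp--Lieb; see~\cite{BL}) If nonnegative
  functions on $\mathbb R^k$ satisfy
  $h(\frac{\theta+\theta'}2)^2\ge f(\theta)g(\theta')$, then
  $(\int h)^2\ge\int f\int g$. If $\theta$ has density $\exp(-V)$ on an open convex
  set and $\operatorname{Hess}V\succeq\Lambda I$, then
  $\operatorname{Var}(\theta\cdot y)\le|y|^2/\Lambda$.
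\end{enumerate}

\medskip
Let $\xi^1,\dots,\xi^r$ be independent copies of $(x-x')/2$, where $x,x'$ are
independent and uniform in $\Fpm^a$. For $\Theta\in\T^{[a]^r}$ define
\[
  \beta_r(\Theta)=\E\,e\bigl(\langle\Theta,\xi^1\otimes\dots\otimes\xi^r\rangle\bigr),
  \qquad \mu_r(a,K)=\int\beta_r(\Theta)^K\,d\Theta .
\]
Averaging over $\xi^r$ gives a product of squared cosines. Hence
$0\le\beta_r\le1$, and $\mu_r(a,K)$ is nonincreasing in $K$. For an integer $K$ it
is the probability that $K$ independent copies of
$\xi^1\otimes\dots\otimes\xi^r$ sum to zero. The first lemma is the usual Weyl
differencing.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $x^1,\dots,x^r$ be independent and uniform in $\Fpm^a$, and let
$P=\langle\Theta,x^1\otimes\dots\otimes x^r\rangle+P_1+\dots+P_r$, where $P_l$
does not depend on $x^l$. Then $|\E\,e(P)|^{2^r}\le\beta_r(2^r\Theta)$.
\end{lemma}

\begin{proof}
Apply Cauchy--Schwarz once for each $x^l$. This replaces $P$ by its $r$-fold
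difference. That difference kills every $P_l$ and replaces each $x^l$ in the first
term by a copy of $2\xi^l$.
\end{proof}

For a nonzero, finitely supported $g:\Z^D\to[0,\infty)$, call $v$ an
\emph{$\eta$-period} of $g$ if $\sum_yg(y)g(y+v)\ge\eta\|g\|_2^2$.

\begin{lemma}[Periods collide]\label{lem:per}
If $v_1,v_1',\dots,v_t,v_t'$ are independent, identically distributed
$\eta$-periods of $g$, then
$\Prb(\sum_lv_l=\sum_lv'_l)\ge\eta^{2t}/|\supp g|$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the characteristic function of $v_1$. The function
$w=|\hat g|^2/\|g\|_2^2$ is a probability density on $\T^D$, and $w\le|\supp g|$ by
Cauchy--Schwarz. Parseval's identity gives $\eta\le\int w|\varphi|$. By Jensen's
inequality, $\eta^{2t}\le\int w|\varphi|^{2t}\le|\supp g|\int|\varphi|^{2t}$. The
last integral is the stated probability.
\end{proof}

\begin{lemma}[Vanishing sums]\label{lem:ball}
For each $r\ge1$ there is $\kappa_r>0$ such that
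$\mu_r(a,K)\le2^{-\kappa_ra^r\log a}$ for all large $a$, provided that $K\ge a$ if
$r=1$, and $K\ge a^{r-1}\log a$ if $r\ge2$.
\end{lemma}

\begin{proof}
We have $\mu_1(a,a)=(\binom{2a}a4^{-a})^a\le a^{-a/2}$. Assume the lemma for $r$,
and put $K=\lfloor\kappa a^r\log a\rfloor$ for a small $\kappa\in(0,1)$. Let
$v_1,\dots,v_K$ be independent copies of $\xi^1\otimes\dots\otimes\xi^r$. Given
these, let $f_l$ be the law of a uniformly random subsum of $v_1,\dots,v_l$. The
$a$ coordinates of $\xi^{r+1}$ are independent differences of two random bits, so
\[
  \mu_{r+1}(a,K)=\E\,\|f_K\|_2^{2a}.
\]
Always $\|f_l\|_2\le\|f_{l-1}\|_2$. Moreover
$\|f_l\|_2^2\le\frac34\|f_{l-1}\|_2^2$ unless $v_l$ is a $\frac12$-period of
$f_{l-1}$.

Fix $f_{l-1}$. The tensor $v_l$ is a function of $2ra$ signs, arranged in $r$
groups of $a$ pairs $(x_b,x'_b)$. Let $T\subseteq\Fpm^{2ra}$ be the set of sign
patterns that give a $\frac12$-period. Suppose that $T$ shatters a set containing
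$a'=\lceil a/8\rceil$ complete pairs from each group. Then some distribution on $T$
is uniform on these pairs. Apply Lemma~\ref{lem:per} with $t=a^r$, and retain only
the corresponding coordinates of the tensors. This gives
$\mu_r(a',2t)\ge4^{-t}2^{-K}$, which contradicts the induction hypothesis when
$\kappa$ is small and $a$ is large.

By Chernoff's bound, the sets that lack $a'$ complete pairs in some group form a
proportion at most $2^{-ca}$ of all sets, for a constant $c>0$. By (F1), $T$ has
density at most $2^{-ca}$. Splitting according to whether at least $K/2$ of the
$v_l$ are periods, we obtain
$\mu_{r+1}(a,K)\le2^K2^{-caK/2}+(3/4)^{aK/2}$, as required.
\end{proof}

\section{The stability theorem}

From now on $q\ge3$ is odd and $r=q-1$. The designs in this section and the next
have at most $N$ runs, where
\begin{equation}\label{eq:range}
  n\ge C_0\qquad\text{and}\qquad N\le n^r\log n/C_0 .
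\end{equation}
The constant $C_0$ is chosen last, and is large in terms of all other constants.
In particular $N\le n^q$, and a factor $n^{O(u)}$ is smaller than $2^{\eps un}$
for any fixed $\eps>0$ in play.

We expose the runs one at a time. A run either has few possible values, or it
imposes a new constraint on every further column. For $x\in\Fpm^k$ let
$v(x)=(\chi_s(x))_{s\subseteq[k],\,|s|=r}$.

\begin{lemma}[Fresh and stale rows]\label{lem:fresh}
For every $\eps>0$ there is $C$ with the following property. Let $k\ge C$ and
$u\le k^r\log k/C$. Each row $x_i$ of a $u\times k$ sign matrix can be declared
\emph{fresh} or \emph{stale}, by a rule depending only on $x_1,\dots,x_i$, so that:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item given $x_1,\dots,x_{i-1}$, at most $2^{\eps k}$ choices of $x_i$ are stale;
\item if $F$ is the set of fresh rows, the map $w\mapsto\sum_{i\in F}w_iv(x_i)$ on
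  $\{-4,\dots,4\}^F$ takes each value at most $2^{\eps u}$ times.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=\lceil5/\eps\rceil$, $A=9^p(8p)^{p/2}$ and $\eta=1/(36A)$. Let $f(y)$ count
the representations of $y$ as in (ii) that use the fresh rows exposed so far. Thus
$|\supp f|\le9^u$. Declare the next row $x$ stale if $m\,v(x)$ is an
$\eta$-period of $f^{p/2}$ for some $m\in[8]$.

Any nine nonnegative numbers $t_m$ satisfy
\[
  \Bigl(\sum_mt_m\Bigr)^p\le3\sum_mt_m^p+A\sum_{m<m'}(t_mt_{m'})^{p/2}.
\]
Indeed, the first term suffices if the second largest number is at most $1/(8p)$
times the largest, and the second term suffices otherwise. A fresh row replaces $f$
by the sum of its nine translates by $m\,v(x)$, $|m|\le4$. It therefore multiplies
$\|f\|_p^p$ by at most $27+36A\eta=28$. Hence $\max f\le28^{u/p}\le2^{\eps u}$,
which is (ii).

For (i), let $a=\lfloor\delta k\rfloor$, with $\delta>0$ so small that
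$8\sum_{l<ra}\binom kl\le2^{\eps k}$ for large $k$. Fix $m$, and suppose that the
set of $x$ for which $m\,v(x)$ is an $\eta$-period shatters $ra$ coordinates.
Divide these into $r$ groups of size $a$, and choose a random $x$ from the set
that is uniform on them. Apply Lemma~\ref{lem:per} with $t=2^{r-1}a^r$, and retain
only the $\chi_s$ for which $s$ has one element in each group. By
Lemmas~\ref{lem:dec} and~\ref{lem:ball},
\[
  \eta^{2t}9^{-u}
  \le\int\bigl|\E\,e(m\langle\Theta,x^1\otimes\dots\otimes x^r\rangle)\bigr|^{2t}d\Theta
  \le\mu_r(a,a^r)\le2^{-\kappa_ra^r\log a}.
\]
This is false for large $C$. Now (i) follows from (F1).
\end{proof}

Two runs are \emph{$\gamma$-mirrored} if they agree in at most $\gamma n$
positions, and \emph{$\gamma$-equal} if they differ in at most $\gamma n$
positions. In either case they are \emph{$\gamma$-close}.

\begin{theorem}[Stability]\label{thm:stab}
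For every $\gamma>0$ there is $c>0$ such that the following holds
under~\eqref{eq:range}. Let $1\le u\le N$, and prescribe arbitrary values for all
$j(s)$ with $|s|=q$. Among the $u$-run designs with these values, at most
$2^{(1/2-c)un}$ have fewer than $(\frac12-\gamma)u$ disjoint $\gamma$-mirrored
pairs.
\end{theorem}

\begin{proof}
Let $\gamma'>0$. Let $\cF$ be the family of designs with the prescribed values
that have fewer than $(\frac12-\gamma')u$ disjoint $\gamma'$-close pairs. Steps
1--3 show that $|\cF|<2^{(1/2-\eps)un}$ for some $\eps=\eps(\gamma')>0$. Suppose
the contrary. In these steps $O(\cdot)$ has absolute constants, and $o(\cdot)$
refers to $\eps\to0$, uniformly in $u$ and $n$. We write $X_R$ for the rows of $X$
indexed by $R$.

\smallskip
\emph{Step 1: two halves that determine each other.}
Put $k=\lfloor\eps n\rfloor$, and take $\lfloor n/k\rfloor\le2/\eps$ disjoint
blocks of $k$ columns. Fix an order of the rows and apply Lemma~\ref{lem:fresh} in
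each block $B$. Losing a factor at most $2^{2u/\eps}\le2^{\eps un}$, replace $\cF$
by a subfamily on which the fresh sets $F_B$ are constant.

Call $R\subseteq[u]$ \emph{determining} if each value of $X_R$ occurs for at most
$2^{O(\eps)un}$ members of $\cF$. Then $X_R$ takes at least $2^{(1/2-O(\eps))un}$
values, so $|R|\ge(\frac12-O(\eps))u$. We make two observations.

First, $[u]\setminus F_B$ is determining. There are at most $2^{\eps un}$ choices
for the block $B$, with rows $x_i$ say. For each column $z$ outside $B$ the vector
$\sum_iz_iv(x_i)$ is prescribed. So by Lemma~\ref{lem:fresh}(ii) the stale entries
of $z$ leave at most $2^{\eps u}$ choices for the fresh entries.

Second, let $R$ be a determining initial segment of the order. By
Lemma~\ref{lem:fresh}(i), $X_R$ takes at most $2^{k\sum_B|F_B\cap R|+2\eps un}$
values. Hence some block has $|F_B\cap R|\ge(\frac12-O(\eps))u$.

The second observation for $[u]$, together with the first, gives a determining set
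$R$ of size at most $(\frac12+O(\eps))u$. Now repeat the construction, passing to a
further subfamily, for an order in which $R$ comes first. We obtain a block $B$
whose fresh set $F$ contains all but $O(\eps)u$ elements of $R$. Thus $F$ is
determining, and so is $S=[u]\setminus F$. Both have size $(\frac12+O(\eps))u$.

Finally pass to a subfamily on which the block $B$ is constant, and let $X$ be
uniform on it. Then $H(X_F)$ and $H(X_S)$ are at least $(\frac12-O(\eps))un$. Let
$z^{(b)}$ be column $b$ of $X$, with $b$ uniform among the columns outside $B$.
Subadditivity of entropy gives
\begin{equation}\label{eq:ent}
  \E_bH(z^{(b)}_F)\ge|F|-O(\eps)u,\qquad \E_bH(z^{(b)}_S)\ge|S|-O(\eps)u.
\end{equation}

\smallskip
\emph{Step 2: a linearity test.}
For each $b$, use (F2) to couple $z^{(b)}$ with a uniform $y\in\Fpm^S$. Write
$(z,y)$ for the resulting pair when $b$ is random. By~\eqref{eq:ent} the expected
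distance between $z_S$ and $y$ is $o(u)$.

Choose $b,b'$ independently, and choose $y^1,y^2\in\Fpm^S$ independently and
uniformly. Obtain $y^3,y^4$ from $y^1,y^2$ by exchanging their entries in each
coordinate independently with probability $\frac12$. Given all this, draw
$z^1,\dots,z^4$ independently: $z^l$ is drawn from the coupling conditioned on
$y=y^l$, for column $b$ if $l=1,3$ and for column $b'$ if $l=2,4$. Each $(z^l,y^l)$
has the law of $(z,y)$. Put
\[
  w=z^1+z^2-z^3-z^4 .
\]
Since $y^1+y^2=y^3+y^4$, the vector $w_S$ has $o(u)$ nonzero entries on average, so
$H(w_S)=o(u)$. Also $\sum_iw_iv(x_i)=0$, so Lemma~\ref{lem:fresh}(ii) gives
$H(w)=o(u)$. Consequently $H(z^l_F\mid w)\ge|F|-o(u)$. By (F2) and Cauchy--Schwarz,
\begin{equation}\label{eq:test}
  \sum_{i\in F}\E w_i^2\le4\sum_{l=1}^4\sum_{i\in F}\E\bigl|\E[z^l_i\mid w]\bigr|=o(u).
\end{equation}

Fix $i\in F$, and let $f_b(y)=\E[z_i\mid b,y]$ have Fourier coefficients
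$\hat f_b(T)$, $T\subseteq S$. The vectors $y^3,y^4$ are independent of each other.
For $l\in\{1,2\}$ and $l'\in\{3,4\}$, the mean of $\chi_T(y^l)\chi_{T'}(y^{l'})$ is
$2^{-|T|}$ if $T=T'$ and $0$ otherwise. Therefore
\[
  \E w_i^2=4\,\E\operatorname{Var}(z_i\mid b,y)
  +\E_{b,b'}\sum_{T\ne\varnothing}\Bigl(2\hat f_b(T)^2+2\hat f_{b'}(T)^2
   -2^{1-|T|}\bigl(\hat f_b(T)+\hat f_{b'}(T)\bigr)^2\Bigr).
\]
The summand equals $(\hat f_b(T)-\hat f_{b'}(T))^2$ if $|T|=1$, and is at least
$\hat f_b(T)^2+\hat f_{b'}(T)^2$ if $|T|\ge2$. Let $\ell_i$ be the degree-one part
of $\E_bf_b$. It follows that
\[
  \delta_i:=\E(z_i-\ell_i(y))^2\le\E w_i^2+\E_b\hat f_b(\varnothing)^2 .
\]
By \eqref{eq:ent}, \eqref{eq:test} and (F2), $\sum_{i\in F}\delta_i=o(u)$.

\smallskip
\emph{Step 3: close pairs.}
The sign of $\ell_i(y)$ is at least as near to $\ell_i(y)$ as $z_i$ is. So (F3)
gives a map $\iota:F\to S$ and signs $\sigma_i$ with
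$\sum_{i\in F}\Prb(z_i\ne\sigma_iy_{\iota(i)})=o(u)$. Thus
$H(z_F)\le|\iota(F)|+o(u)$, and \eqref{eq:ent} gives
$|\iota(F)|\ge(\frac12-o(1))u$. Choose $F'\subseteq F$ that $\iota$ maps
bijectively onto $\iota(F)$. Then
$\sum_{i\in F'}\Prb(z_i\ne\sigma_iz_{\iota(i)})=o(u)$. Hence some $X\in\cF$
violates only $o(un)$ of the equations $X_{ib}=\sigma_iX_{\iota(i)b}$ with
$i\in F'$ and $b\in[n]$. For small $\eps$ it has at least $(\frac12-\gamma')u$
disjoint $\gamma'$-close pairs. This contradiction proves the bound on $|\cF|$.

\smallskip
\emph{Step 4: nearly equal pairs are costly.}
Take $\gamma'\le\min\{\gamma/2,1/(3q)\}$. Each design that remains to be counted
has at least $(\frac12-\gamma')u$ disjoint $\gamma'$-close pairs, of which
$p\ge\gamma u/2$ are $\gamma'$-equal. Write each close pair as $(d+y,\pm(d-y))$,
where $d$ has at most $\gamma'n$ nonzero entries, all $\pm1$, and $y$ is a sign
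vector on the other coordinates. The positions and kinds of the pairs, the unpaired
runs and all the $d$ and $y$ can be chosen in at most
$n^{O(u)}2^{(1/2+2\gamma'+\omega(\gamma'))un}$ ways.

Fix all these data except the vectors $y_i$ of the $p$ nearly equal pairs, and
choose those uniformly. Take disjoint sets $B_1,\dots,B_q$ of $\lfloor n/q\rfloor$
columns. Consider only the $j(s)$ for which $s$ has one element in each $B_l$. Let
$\varphi_i(\Theta)$ be the characteristic function of the contribution of pair $i$
to them. Each $B_l\setminus\supp d_i$ contains a set of
$a=\lfloor n/(2q)\rfloor$ columns. On the product of these sets the contribution
is $2\chi_s(y_i)$. Conditioning on the other entries of $y_i$ and using
Lemma~\ref{lem:dec}, we get $|\varphi_i|^{2^q}\le\beta_q(2^{q+1}\Theta_i)$, where
$\Theta_i$ is the restriction of $\Theta$ to that product. Let
$K'=2^q\lceil a^{q-1}\log a\rceil$, which is at least $p$ by~\eqref{eq:range}. By
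H\"older's inequality and Lemma~\ref{lem:ball}, the prescribed values occur with
probability at most
\[
  \int\prod_i|\varphi_i|\le\prod_i\|\varphi_i\|_{K'}
  \le\mu_q(a,K'/2^q)^{p/K'}\le2^{-c'pn},
\]
where $c'>0$ depends only on $q$. Choosing $\gamma'$ with
$2\gamma'+\omega(\gamma')\le c'\gamma/4$ completes the proof.
\end{proof}

\section{The foldover theorem}

We now split a design into a core and a set of pairs that are cheap to describe.
Let $\gamma_0\le1/(3q)$ be a small constant, chosen below, and put
\[
  a=\lfloor n/(2q)\rfloor,\qquad K=2^r\lceil a^{r-1}\log a\rceil\asymp n^{r-1}\log n .
\]
Choose a largest family of disjoint $\gamma_0$-mirrored pairs, and let $u$ be the
number of unmatched runs. Write pair $i$ as $(d_i+y_i,\,d_i-y_i)$. Its
\emph{defect} $d_i\in\{0,\pm1\}^n$ has at most $\gamma_0n$ nonzero entries, and
$y_i$ is a sign vector on the other coordinates.

For $l=1,\dots,K$ in turn, remove a set $I_l$ of pairs whose defects form a basis
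for the span of the defects of the pairs still present. The pairs that are never
removed are \emph{ordinary}. The other runs form the \emph{core}. Put
\[
  g=\sum_l|I_l|,\qquad h=u+2g,\qquad \rho=|I_K|\le g/K .
\]
The core has $h$ runs. The ordinary defects lie in a space of dimension $\rho$, so
they take at most $3^\rho$ values. If $h=0$, the design is a foldover. We fix one
such decomposition for every design.

\begin{proposition}[Each core run costs a linear number of bits]\label{prop:core}
There is $c_1>0$ such that, under~\eqref{eq:range} with $N=2M$, the number of
$N$-run designs with $J_q\equiv0$ and a core of $h$ runs is at most
$(N-1)!!\,2^{Mn-c_1hn}$.
\end{proposition}

\begin{proof}
The case $h=0$ is clear. Otherwise extend the pairs to a perfect matching of the
row positions, in one of $(N-1)!!$ ways. Mark the unmatched runs and the sets
$I_l$, in $n^{O(h)}$ ways. The ordinary defects can be chosen in at most
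$3^{\rho(n+M)}$ ways, by first choosing the basis indexed by $I_K$. Since
$\rho\le h/K$, this is at most $2^{\eps hn}$ for any fixed $\eps>0$ once $C_0$ is
large. The ordinary $y_i$ can be chosen in at most $2^{(M-h/2)n}$ ways. These
choices determine the characteristics of order $q$ of the core. It suffices to show
that the core then has at most $2^{(1/2-c)hn}$ possible values, for a constant
$c>0$.

Fix the unmatched runs and the defects in the core, and choose the $y_i$ of its $g$
pairs uniformly. We claim that any prescribed characteristics of order $q$ occur
with probability at most $2^{-\kappa gn}$, where $\kappa>0$ depends only on $q$.

Partition the columns at random into $B_0,B_1,\dots,B_r$, with
$|B_1|=\dots=|B_r|=\lfloor n/q\rfloor$. The matrix of defects of $I_l$ has $|I_l|$
independent columns, each lying in $B_0$ with probability at least $1/q$. So for
some partition there are sets $I_l'\subseteq I_l$ with $\sum_l|I'_l|\ge g/q$, such
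that the defects in each $I_l'$ remain independent when restricted to $B_0$.

Consider the $j(s)$ with $s=\{b_0,\dots,b_r\}$ and $b_l\in B_l$. Let
$\varphi_i(\Theta)$ be the characteristic function of the contribution of pair $i$
to them. For $l\ge1$ choose $a$ columns in $B_l\setminus\supp d_i$. If
$b_1,\dots,b_r$ are among the chosen columns, the contribution is
$2d_i(b_0)y_i(b_1)\cdots y_i(b_r)$, because $r$ is even. By Lemma~\ref{lem:dec},
\[
  |\varphi_i(\Theta)|^{2^r}\le\beta_r(\Theta_i),\qquad
  \Theta_i(b_1,\dots,b_r)=2^{r+1}\sum_{b_0\in B_0}d_i(b_0)\,\Theta(b_0,\dots,b_r).
\]
For each $l$ the homomorphism $\Theta\mapsto(\Theta_i)_{i\in I'_l}$ is surjective,
by independence of the defects. H\"older's inequality and Lemma~\ref{lem:ball} now
bound the probability by
\[
  \prod_{l=1}^K\Bigl(\int\prod_{i\in I'_l}|\varphi_i|^K\Bigr)^{1/K}
  \le\mu_r(a,K/2^r)^{g/(qK)}\le2^{-\kappa gn}.
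\]
This proves the claim.

Choose $\gamma_0$ with $\omega(\gamma_0)\le\kappa/4$. If $u\le\kappa g/2$, the
number of cores is at most
\[
  2^{un+\omega(\gamma_0)gn+gn-\kappa gn}\le2^{hn/2-\kappa gn/2},
\]
and $g\ge h/(2+\kappa/2)$. If $u>\kappa g/2$, then $g<h/(2+\kappa/2)$. As our family
of pairs was largest, the core contains at most $g$ disjoint $\gamma_0$-mirrored
pairs. Theorem~\ref{thm:stab} then gives the required bound, with
$\gamma=\min\{\gamma_0,\frac12-\frac1{2+\kappa/2}\}$.
\end{proof}

\begin{theorem}[One odd order typically suffices]\label{thm:odd}
For every odd $q\ge3$ there are $C,c>0$ with the following property. If $N$ is even
and $n\ge C(N/\log N)^{1/(q-1)}$, then all but a proportion $2^{-cn}$ of the
$N\times n$ designs with $J_q\equiv0$ are foldovers. The number of designs with
$J_q\equiv0$ is $(1+O(2^{-cn}))\,(N-1)!!\,2^{Nn/2}$.
\end{theorem}

\begin{proof}
Since $N/\log N\ge N^{1/3}$, the hypothesis implies~\eqref{eq:range} for large $C$.
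There are at most $(N-1)!!\,2^{Mn}$ foldovers. Counting those with distinct runs
gives at least $(1-N^22^{-n})(N-1)!!\,2^{Mn}$. Every other design has $h\ge2$, so
the theorem follows by summing Proposition~\ref{prop:core} over $h$.
\end{proof}

A foldover has $J_t\equiv0$ for every odd $t$. So the theorem also holds for the
smaller class of designs with $J_1\equiv J_3\equiv\dots\equiv J_q\equiv0$.

\section{Orthogonality and designs of strength three}

Strength~$3$ also requires $J_2\equiv0$. That event has probability about
$N^{-n^2/4}$, far below the error term in Theorem~\ref{thm:odd}, so we cannot simply
condition on it. We need to compare probabilities of Gram matrices to within a
factor $2^{o(n)}$. For a uniform $m\times n$ sign matrix $Z$, let
\[
  P_{m,n}=\Prb(Z\tr Z=mI),\qquad Q_{m,n}=\max_G\Prb(Z\tr Z=G),\qquad Q_{m,0}=1.
\]
The quantity $Q_{m,n}$ is nonincreasing in $m$, and
$Q_{m,n+1}\ge(m+1)^{-n}Q_{m,n}$.

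\begin{lemma}[Comparison of Gram matrices]\label{lem:gram}
There is $c_0>0$ such that the following holds for each $\delta>0$ and all
sufficiently large $m$ divisible by $4$. If $1\le n\le c_0(m/\log m)^{2/3}$, then
\[
  Q_{m,n}\le2^{\delta n}\min\{P_{m,n},P_{m+4,n}\},\qquad
  Q_{m,n}=2^{O(n^2)}m^{-n(n-1)/4}.
\]
\end{lemma}

\begin{proof}
Assume $n\ge2$, and put $k=n-1$ and $\Lambda=10^4n\ln m$. Here $o(1)$ refers to
$m\to\infty$, uniformly in $n$. Let $\|\theta\|$ be the Euclidean distance from
$\theta\in\mathbb R^k$ to $\frac\pi2\Z^k$. An $m\times k$ sign matrix $A$ with rows
$x_i$ is \emph{good} if
\begin{equation}\label{eq:good}
  \sum_i\sin^2(\theta\cdot x_i)\ge2\Lambda\min\{\|\theta\|^2,1\}-2
  \qquad\text{for all }\theta\in\mathbb R^k .
\end{equation}

\smallskip
\emph{Step 1: bad matrices are negligible.} We show that for an absolute $c>0$ and
every $G'$,
\begin{equation}\label{eq:bad}
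  \Prb(A\text{ is not good and }A\tr A=G')\le e^{-cm}Q_{m,n}.
\end{equation}
Fix $\theta$, and let $\theta'\in[-\frac\pi4,\frac\pi4]^k$ be its reduction modulo
$\frac\pi2\Z^k$. Let $L$ index the $\ell$ coordinates of $\theta'$ of largest
modulus, and put $s^2=\sum_{b\in L}\theta_b'^2\ge\ell\|\theta\|^2/k$. Condition on
the columns outside $L$. Each term of~\eqref{eq:good} then has the form
$Y=\sin^2(\psi+\sum_{b\in L}\pm\theta'_b)$, with fixed $\psi$ and random signs. With
$\Pi=\prod_{b\in L}\cos2\theta'_b\in[0,e^{-2s^2}]$ we have
\[
  \E Y=\tfrac12(1-\Pi)+\Pi\sin^2\psi
  \ge\max\{\tfrac13\min(s^2,1),\tfrac12\sin^2\psi\}.
\]
Also $\E Y^2\le\min\{1,8\sin^4\psi+24s^4\}\le248(\E Y)^2$. The Paley--Zygmund
inequality gives $Y\ge\frac16\min(s^2,1)$ with probability at least $10^{-3}$. By
Chernoff's bound the sum in~\eqref{eq:good} is at least $c'm\min(s^2,1)$, except
with conditional probability $e^{-c'm}$, for an absolute $c'>0$.

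Take $\ell=\min\{k,\lceil2n\Lambda/(c'm)\rceil\}$, so that this lower bound is at
least $2\Lambda\min\{\|\theta\|^2,1\}$. The columns outside $L$ have the Gram matrix
required by $G'$ with probability at most
$Q_{m,k-\ell}\le(m+1)^{n(\ell+1)}Q_{m,n}$. Both sides of~\eqref{eq:good} have period
$\pi$ in each coordinate. Because of the term $-2$, it is enough to treat the
$m^{3k}$ points of a grid of spacing $\pi m^{-3}$. Finally
$n(\ell+4)\ln(m+1)=O(c_0^3m)+o(m)$. For small $c_0$, a union bound
proves~\eqref{eq:bad}.

\smallskip
\emph{Step 2: adding a column to a good matrix.} Let $A$ be good, and let
$p_A(y)=\Prb(A\tr z=y)$ for a uniform $z\in\Fpm^m$. Call $y\in\Z^k$
\emph{compatible} if the entries of $y-A\tr\mathbf1$ are all $0$ or all $2$ modulo
$4$. We find $F_A>0$ such that
\begin{equation}\label{eq:col}
  \max_yp_A(y)\le(1+o(1))F_A,\qquad
  p_A(y)\ge(1-o(1))F_A\ \text{ for compatible }y\in[-4,4]^k .
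\end{equation}
By Fourier inversion, $p_A(y)$ is the mean value of
$\cos(\theta\cdot y)\prod_i\cos(\theta\cdot x_i)$. Let
\[
  \Phi(\theta)=\prod_i|\cos(\theta\cdot x_i)|,\qquad
  \Gamma=\Bigl\{\zeta\in\tfrac\pi2\Z^k:\sum_b\zeta_b\in\pi\Z\Bigr\}.
\]
The lattice $\Gamma$ has covolume $V=2(\pi/2)^k$. The function $\Phi$ is
$\Gamma$-periodic, and so is the integrand when $y$ is compatible. Taking
$|\theta|=\frac12$ in~\eqref{eq:good} shows that $A\tr A\succeq\Lambda I$. Hence the
components of $\{\Phi>0\}$, which we call \emph{cells}, are bounded and convex. Let
$\Omega_0$ be the cell containing $0$, and put $F_A=V^{-1}\int_{\Omega_0}\Phi$.

If $\theta,\theta'$ lie in one cell $\Omega$, then
$\frac12(\theta+\theta')\in\Omega$ and $\frac12(\theta-\theta')\in\Omega_0$. The
identity $\cos(s+t)\cos(s-t)=\cos^2s\cos^2t-\sin^2s\sin^2t$, whose left side is
positive in our application, gives
\[
  \Phi(\theta)\Phi(\theta')\le
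  \Phi\bigl(\tfrac{\theta+\theta'}2\bigr)^2\,\Phi\bigl(\tfrac{\theta-\theta'}2\bigr)^2 .
\]
Apply (F4) to $\Phi\mathbf1_\Omega$ and its reflection. We obtain
\begin{equation}\label{eq:cell}
  \int_\Omega\Phi\le\Bigl(\max_\Omega\Phi\Bigr)\int_{\Omega_0}\Phi .
\end{equation}

We claim that the heights $\max_\Omega\Phi$ of the cells other than $\Omega_0$, taken
modulo $\Gamma$, have sum $o(1)$. Translate each cell so that its highest point is
$\zeta+\theta'$, with $\zeta\in\{0,(\frac\pi2,0,\dots,0)\}$ and
$\theta'\in[-\frac\pi4,\frac\pi4]^k$. By~\eqref{eq:good} its height is at most
$\exp(1-\Lambda\min\{|\theta'|^2,1\})$. If $|\theta'|\le1/(2\sqrt n)$, then either
the cell is $\Omega_0$ or its height is at most $2^{-m}$. So each height in the sum
is $o(1)$. At most $2km$ of the bounding hyperplanes meet $[-\pi,\pi]^k$, so there
are at most $m^{2n}$ cells modulo $\Gamma$. Those with $|\theta'|\ge1$ contribute
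at most $m^{2n}e^{1-\Lambda}=o(1)$.

Now count the cells with $|\theta'|<1$ and height at least $e^{-t}$. They have
$|\theta'|^2\le(t+1)/\Lambda$. We approximate $\theta'$ by the perceptron
algorithm~\cite{Novikoff}. Start from $\theta''=0$. Whenever
$|(\theta'-\theta'')\cdot x_i|>1/20$ for some $i$, add the appropriate one of
$\pm x_i/(20k)$ to $\theta''$. Each step reduces $|\theta'-\theta''|^2$ by at least
$1/(400k)$. Thus the final $\theta''$ has at most
$(2m+1)^{400k(t+1)/\Lambda}\le e^{(t+1)/10}$ possible values. Given $\zeta$ and
$\theta''$, the cell is determined by one binary choice for each $i$ such that
$(\zeta+\theta'')\cdot x_i$ is within $1/20$ of $\frac\pi2+\pi\Z$. Each such $i$
contributes a factor at most $1/10$ to the height, so there are at most $t/\ln10$
of them. The number of cells is therefore $O(e^{t/2})$. Summing over $t$ proves the
claim.

With~\eqref{eq:cell}, the claim gives the upper bound in~\eqref{eq:col}. On
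$\Omega_0$ the function $-\ln\Phi$ is even and has Hessian at least $\Lambda I$. By
(F4), for $y\in[-4,4]^k$, the $\Phi$-weighted mean of $\cos(\theta\cdot y)$ on
$\Omega_0$ is at least $1-8n/\Lambda=1-o(1)$. This gives the lower bound. Also
$\Phi\le\exp(-|A\theta|^2/2)$ on $\Omega_0$, so
\begin{equation}\label{eq:FA}
  F_A\le(3/m)^{k/2}\qquad\text{if }A\tr A=mI .
\end{equation}

\smallskip
\emph{Step 3: changing the Gram matrix.} Call a symmetric matrix $G$ with diagonal
entries $m$ \emph{admissible} if $G_{bb'}\equiv2(\lambda_b+\lambda_{b'})\pmod4$ for
some $\lambda\in\{0,1\}^n$. This determines $\lambda$ up to complementation. Every
$Z\tr Z$ is admissible, with $\lambda_b$ the parity of the number of entries $-1$
in column $b$.

Suppose that admissible $G$ and $G'$ agree outside row and column $b$, and that the
off-diagonal entries in row $b$ of $G'$ lie in $[-4,4]$. These entries form a
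compatible vector for every $A$ whose Gram matrix is the common part of $G$ and
$G'$. By \eqref{eq:bad} and~\eqref{eq:col},
\[
  \Prb(Z\tr Z=G')\ge(1-o(1))\,\Prb(Z\tr Z=G)-e^{-cm}Q_{m,n}.
\]
Let $G^*$ be admissible, with vector $\lambda^*$ and with off-diagonal entries in
$[-4,4]$. We pass from a most likely $G$ to $G^*$ in $n$ such moves. At move $b$,
replace $\lambda_b$ by $\lambda^*_b$. Set the entries $(b,b')$ and $(b',b)$ to
$G^*_{bb'}$ for $b'<b$, and to the required residue $0$ or $2$ for $b'>b$. As
$n=o(m)$, we obtain $\Prb(Z\tr Z=G^*)\ge2^{-\delta n}Q_{m,n}$.

Taking $G^*=mI$ gives the bound for $P_{m,n}$. Taking $G^*=(m+4)I-R\tr R$ and
averaging over all $4\times n$ sign matrices $R$ gives the bound for $P_{m+4,n}$.

Finally, \eqref{eq:bad}, \eqref{eq:col} and \eqref{eq:FA} give
$P_{m,n}\le2(3/m)^{k/2}P_{m,n-1}+e^{-cm}Q_{m,n}$, and the last term is at most
$P_{m,n}/2$. Iterating gives the upper estimate for $Q_{m,n}$. The lower estimate
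follows from $Q_{m,n}\ge2^{-H(Z\tr Z)}$, since each off-diagonal entry has entropy
$\frac12\log m+O(1)$.
\end{proof}

\begin{theorem}[Almost all strength-$3$ designs are foldovers]\label{thm:oa}
There are $C,c>0$ with the following property. If $8\mid N$ and
\[
  C(N/\log N)^{1/2}\le n\le c(N/\log N)^{2/3},
\]
then all but a proportion $2^{-cn}$ of the $N\times n$ designs of strength~$3$ are
foldovers. The number of designs of strength~$3$ is
$(1+O(2^{-cn}))\,(N-1)!!\,2^{Nn/2}P_{N/2,n}$.
\end{theorem}

\begin{proof}
Take $q=3$, so that $K\asymp n\log n=o(M)$. We have $\log n\asymp\log N$ and
$N=O(n^2\log n/C^2)$. The constant $C$ is chosen last, and no implied constant
depends on it. Put $P=P_{M,n}$ and $W=(N-1)!!\,2^{Mn}P$. By Lemma~\ref{lem:gram}
and monotonicity in $m$, for any fixed $\delta,\alpha>0$ and with $c$ small in
terms of $\alpha$,
\begin{align}
  Q_{M-t,n}&\le2^{\delta tn}P &&(1\le t\le M/2),\label{eq:near}\\
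  Q_{m,n'}&\le2^{O(n^2)}M^{-n^2/4} &&(m\ge\alpha M,\ n-2/\alpha\le n'\le n),\label{eq:far}\\
  P&\ge2^{-O(n^2)}M^{-n^2/4}.\label{eq:P}
\end{align}

A foldover of strength~$3$ arises from a perfect matching of the row positions and
an $M\times n$ matrix $Z$ with $Z\tr Z=MI$. At most $M^22^{(M-1)n}Q_{M-2,n}$ such $Z$
have two equal or opposite rows. By~\eqref{eq:near} with $\delta\le1/8$, the number
of foldovers lies between $(1-2^{-n/2})W$ and $W$. It remains to bound the other
designs by $2^{-\Omega(n)}W$.

By Proposition~\ref{prop:core} and~\eqref{eq:P}, there is a constant $C_1$ such
that at most $2^{-n}W$ designs have $h\ge C_1n\log n$. In the remaining designs
$h=o(M)$ and $\rho\le h/K=O(1)$. So their ordinary defects take at most $T$ values,
for a constant $T$. Put $\alpha=1/(4T^2)$. The most frequent ordinary defect $d$
occurs in at least $M/(2T)$ pairs.

\smallskip
\emph{Case 1: $d=0$.} Remove as many disjoint mirror pairs as possible. As the
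design is not a foldover, this leaves a design $U$ with $u\ge2$ runs, with
$J_3\equiv0$ and with no mirror pair. Here $u$ is even and $M-u/2\ge\alpha M$.
Consider the decomposition of $U$ itself. If its parameter $\rho$ is $0$, it has no
ordinary pairs and its core is all of $U$. Otherwise its core has at least $K$
runs. By Proposition~\ref{prop:core} there are at most
$2(u-1)!!\,2^{un/2-c_1n\min(u,K)}$ choices for $U$.

Given $U$, orthogonality prescribes the Gram matrix of the $M-u/2$ representatives
of the mirror pairs. Since $\binom Nu(u-1)!!\,(N-u-1)!!=\binom M{u/2}(N-1)!!$, the
number of designs with a given $u$, divided by $W$, is at most
\[
  2\binom M{u/2}\,2^{-c_1n\min(u,K)}\,Q_{M-u/2,n}/P .
\]
For $u\le K$ this is at most $2^{-c_1un/2}$, by~\eqref{eq:near} with
$\delta\le c_1/2$. For $u>K$ it is at most $2^{M-c_1nK+O(n^2)}$, by \eqref{eq:far}
and~\eqref{eq:P}. This is at most $2^{-c_1nK/2}$ when $C$ is large. The sum over
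$u$ is $2^{-\Omega(n)}$.

\smallskip
\emph{Case 2: $d\ne0$.} Choose a column $b$ with $d(b)\ne0$. That column sums to
zero, so at least $M/(2T)-h/2$ ordinary pairs have a defect with entry $-d(b)$
there. Thus there are two classes, of $m\ge\alpha M$ and $m'\ge\alpha M$ pairs, with
defects $d$ and $d'$, where $d'(b)=-d(b)$.

The indicator vector of the $2m$ runs of the first class has inner product $\pm2m$
with each column in $\supp d$. The columns are orthogonal, so Bessel's inequality
gives $|\supp d|\le N/(2m)\le1/\alpha$. The same holds for $d'$. Hence
$E=\supp d\cup\supp d'$ has at most $2/\alpha$ elements. There are $2^{O(N)}$ ways
to choose $E$, all entries in its columns, and the row positions of the two
classes.

On the other $n'=n-|E|$ columns both classes consist of mirror pairs. So on these
columns the remaining $N'=N-2m-2m'$ runs have $J_3\equiv0$. By
Proposition~\ref{prop:core} they can be chosen in at most $2(N'-1)!!\,2^{N'n'/2}$
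ways, where $(-1)!!=1$. Choose the matchings within the two classes. Let $G$ and
$G'$ be the Gram matrices of their vectors $y_i$ on the $n'$ columns. The equations
$j(\{b',b''\})=0$ determine $G+G'$, and the equations $j(\{b,b',b''\})=0$ determine
$G-G'$. So both $G$ and $G'$ are prescribed. Since
$(2m-1)!!\,(2m'-1)!!\,(N'-1)!!\le(N-1)!!$, estimates \eqref{eq:far}
and~\eqref{eq:P} bound the number of designs in this case by
\[
  2^{O(N)+O(n^2)}(N-1)!!\,2^{Mn}M^{-n^2/2}\le2^{O(N)+O(n^2)}M^{-n^2/4}\,W .
\]
For large $C$ this is at most $2^{-n}W$.
\end{proof}

\section{Sharpness}

Both thresholds have the correct order of magnitude. The proof is the
Cauchy--Schwarz argument familiar from Vinogradov's mean value problem.

\begin{theorem}\label{thm:sharp}
Let $q\ge3$ be odd, let $N$ be even, and let $4\log N\le n\le(N/\log N)^{1/(q-1)}$.
Then the foldovers form a proportion at most $2^{-Nn/6}$ of the designs with
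$J_1\equiv J_3\equiv\dots\equiv J_q\equiv0$, and hence of those with $J_q\equiv0$.
If $q=3$, $8\mid N$ and $N$ is large, the same bound holds among the designs of
strength~$3$.
\end{theorem}

\begin{proof}
There are at most $N^{N/2}2^{Nn/2}\le2^{5Nn/8}$ foldovers. Let $D$ be the number of
subsets of $[n]$ of odd size at most $q$. The hypothesis forces $n\ge8$, so
$D\le n^q/5$. The corresponding characteristics of an $M$-run design take at most
$(M+1)^D\le2^{Nn/5}$ values jointly. If they agree for $Z$ and $Z'$, then stacking
$Z$ on $-Z'$ gives a design in which they all vanish. By Cauchy--Schwarz there are
at least $2^{4Nn/5}$ such pairs $(Z,Z')$. The proportion of foldovers is therefore
at most $2^{-7Nn/40}$, and $7/40>1/6$.

For strength~$3$, use only matrices $Z$ and $Z'$ with orthogonal columns. By
Lemma~\ref{lem:gram} this multiplies the lower bound by
$P_{M,n}^2=2^{-O(n^2\log N)}=2^{-o(Nn)}$.
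\end{proof}

We have not determined the constants in the thresholds, and we count matrices
rather than isomorphism classes. The upper limit on $n$ in Theorem~\ref{thm:oa}
comes from Step~1 of Lemma~\ref{lem:gram}. We do not prove that foldovers dominate
between that limit and Butler's bound $N/3$.

\begin{thebibliography}{99}\small

\bibitem{ABMS} N.~Alon, J.~Balogh, R.~Morris and W.~Samotij, Counting sum-free sets
in abelian groups, \emph{Israel J. Math.} 199 (2014), 309--344.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb, On extensions of the Brunn--Minkowski
and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions,
and with an application to the diffusion equation, \emph{J. Funct. Anal.} 22
(1976), 366--389.

\bibitem{Butler} N.~A. Butler, Results for two-level fractional factorial designs
of resolution IV or more, \emph{J. Statist. Plann. Inference} 137 (2007), 317--323.

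\bibitem{Davis} D.~Davis, Counting partial Hadamard matrices in the cubic regime,
arXiv:2603.30013 (2026).

\bibitem{DT} A.~A. Davydov and L.~M. Tombak, Quasiperfect linear binary codes with
distance 4 and complete caps in projective geometry, \emph{Problems Inform.
Transmission} 25 (1990), 265--275.

\bibitem{dLL} W.~de Launey and D.~A. Levin, A Fourier-analytic approach to counting
partial Hadamard matrices, \emph{Cryptogr. Commun.} 2 (2010), 307--334.

\bibitem{DengTang} L.-Y. Deng and B.~Tang, Generalized resolution and minimum
aberration criteria for Plackett--Burman and other nonregular factorial designs,
\emph{Statist. Sinica} 9 (1999), 1071--1082.

\bibitem{Eendebak} P.~T. Eendebak, A divisibility theorem for odd
$J$-characteristics of two-level designs, arXiv:2607.09478 (2026).

\bibitem{ESVG} P.~T. Eendebak, E.~D. Schoen, A.~R. Vazquez and P.~Goos, Systematic
enumeration of two-level even-odd designs of strength 3, \emph{Comput. Statist.
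Data Anal.} 180 (2023), 107678.

\bibitem{EKR} P.~Erd\H{o}s, D.~J. Kleitman and B.~L. Rothschild, Asymptotic
enumeration of $K_n$-free graphs, in \emph{Colloquio Internazionale sulle Teorie
Combinatorie}, vol.~II, Accad. Naz. Lincei, Rome, 1976, 19--27.

\bibitem{FKN} E.~Friedgut, G.~Kalai and A.~Naor, Boolean functions whose Fourier
transform is concentrated on the first two levels, \emph{Adv. in Appl. Math.} 29
(2002), 427--437.

\bibitem{KLP} G.~Kuperberg, S.~Lovett and R.~Peled, Probabilistic existence of
regular combinatorial structures, \emph{Geom. Funct. Anal.} 27 (2017), 919--972.

\bibitem{Marton} K.~Marton, A simple proof of the blowing-up lemma, \emph{IEEE
Trans. Inform. Theory} 32 (1986), 445--446.

\bibitem{Novikoff} A.~B.~J. Novikoff, On convergence proofs on perceptrons, in
\emph{Proc. Symposium on the Mathematical Theory of Automata}, 1962, 615--622.

\bibitem{OPT} D.~Osthus, H.~J. Pr\"omel and A.~Taraz, For which densities are
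random triangle-free graphs almost surely bipartite?, \emph{Combinatorica} 23
(2003), 105--150.

\bibitem{Pajor} A.~Pajor, \emph{Sous-espaces $\ell_1^n$ des espaces de Banach},
Hermann, Paris, 1985.

\end{thebibliography}

\end{document}
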